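# Paired Elimination: The Price of Herding in Decentralized Time-Varying GP Bandits

Claude

*Autonomous unpublished manuscript*

## Abstract

We determine when coordinated exploration helps $N$ agents track the maximizer of a Markov-drift Gaussian process (GP) on $[0,1]^d$. Let $\epsilon$ be the drift rate and $\sigma^2\le1$ the noise variance, both known. All rates concern long-run expected regret per agent and round, for small $\epsilon$, up to powers of $\log(1/\epsilon)$. A *herd* is a team that pools its data every round but always plays a common arm. For the squared exponential kernel and Matérn kernels of smoothness $\nu\ge2$, the optimal regret of a herd is $(\epsilon\sigma^2/N)^{1/3}+\epsilon^{2/3}$. For the same kernels, $N\ge2$ unrestricted agents that gossip reliably on a complete graph every $t_g$ rounds have optimal regret $(\epsilon\sigma^2/N)^{1/3}+\min\{\epsilon t_g,(\epsilon\sigma^2)^{1/3}+\epsilon^{2/3}\}$. With exact observations and $t_g=1$, two agents therefore have regret $\epsilon$, while one agent, or a herd of any size, has regret $\epsilon^{2/3}$. Within the Matérn family, this polynomial separation occurs if and only if $\nu>1$. For $1<\nu<2$ we bound the one-agent exponent without determining it.

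## 1 Introduction

Teams of robots and sensors often have to follow the optimum of a changing reward while exchanging very little data. The standard model for such a reward is the Markov-drift GP of Bogunovic et al. (2016). Agents with the same prior, data and decision rule will choose the same arm, so multi-agent methods usually include a device that spreads them out.

X-KB-UCB (Anonymous) is a recent example. Its agents gossip one arm–reward tuple every $t_g$ rounds and use a cross-agent Kriging–Believer step to avoid duplicate queries. The design presumes that duplication is wasteful, and it is evaluated against the ideal of a single agent running $N$ times faster. Neither point is obvious. Duplicate queries average the noise, and a herd can visit different arms in successive rounds. It is also unclear that a faster single agent is the right ceiling for a team.

We settle both points for the smooth kernels of that work. Following a peak requires differences of rewards. A herd measures the two terms of a difference in different rounds, and the level of the function moves by about $\sqrt\epsilon$ in between. This acts as noise of variance $\epsilon$, and it is common to all members, so averaging does not reduce it. Two agents querying different arms in the same round cancel it. We prove that no herding policy escapes this noise and that, up to logarithms, cancelling it is the entire benefit of coordination.

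Our contributions are listed below. Rates are for small $\epsilon$, up to logarithms, with reliable gossip on a complete graph.

1. **The value of coordination.** For the squared exponential (SE) kernel and Matérn $\nu\ge2$, we find the optimal team regret jointly in $N$, $\sigma$, $\epsilon$ and $t_g$, and the optimal regret of a herd (Theorem 1). At $t_g=1$ and $N\ge2$, herding costs a factor $1+\min\{(N\epsilon/\sigma^2)^{1/3},\epsilon^{-1/3}\}$.
2. **Paired Elimination.** We give a policy that uses at most two distinct arms per round and one tuple per agent per gossip round. With exact observations and $t_g=1$, two agents attain regret $\epsilon$ for SE and for every Matérn kernel. This matches a player who is shown the whole previous reward function.
3. **A superlinear speed-up and its threshold.** With exact observations and $t_g=1$, the *total* regret of two agents is polynomially smaller than that of one agent exactly when $\nu>1$, that is, when sample paths are differentiable (Theorem 2).

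Section 2 discusses earlier work and Section 3 fixes the model. Section 4 describes the policy, Section 5 states the results, and Section 6 concludes. Proofs are in Appendix A.

## 2 Related Work

**Time-varying GP bandits.** For one agent, Bogunovic et al. (2016) proved a per-round lower bound $\Omega(\epsilon)$ and, for SE at fixed noise, an upper bound $\tilde O(\epsilon^{1/6})$. Mandl & Kekkonen (2026) obtained $\tilde O(\epsilon^{1/4})$ for SE and $\tilde O(\epsilon^{2\nu/(8\nu+3d)})$ for Matérn $\nu>2$. Bardou & Thiran (2025) study other temporal kernels. Our bounds give exponent $1/3$ in the single-agent noisy case, but our subject is what remains when a team has averaged the noise away.

**Batch selection and cooperative bandits.** Desautels et al. (2014) and Takeno & Iwazaki (2026) bound what parallel queries lose relative to sequential ones. Parker-Holder et al. (2020) consider batches under drift. Dubey & Pentland (2020) and Zerefa et al. (2024) treat networks, and Anonymous bounds a regret that also counts received tuples. For static finite-armed problems, Barnea et al. (2026) obtain the pooled rate with all agents playing a common arm. In a static problem one agent can replay a team's queries in sequence, so a superlinear speed-up is impossible.

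**Two-point feedback and restless arms.** The advantage of evaluating the same function twice is known in convex optimization (Agarwal et al., 2010; Duchi et al., 2015). Here the nuisance being cancelled is the drift itself, and the reward is not concave. For finitely many Brownian arms with observed states, Slivkins & Upfal (2008) show that one agent has regret nearly linear in the drift variance. We use their principle of revisiting an alternative when drift could have closed its gap.

**Tools.** Nested elimination for GP sample paths appears in de Freitas et al. (2012) and Scarlett (2018). Our design points are barycentric spanners (Awerbuch & Kleinberg, 2008). The perturbation arguments of Section 5.2 are in the spirit of the isolation lemma (Mulmuley et al., 1987) and of Chatterjee (2014).

## 3 Problem and Notation

In round $t=0,1,\dots$, each agent $a\in\{1,\dots,N\}$ chooses $x_{a,t}\in D=[0,1]^d$ and observes
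$$y_{a,t}=f_t(x_{a,t})+\xi_{a,t},\qquad \xi_{a,t}\sim\mathcal N(0,\sigma^2)\ \text{i.i.d.},\qquad 0\le\sigma\le1 .$$
When $t$ is a multiple of $t_g$, every agent sends a message to all others before choosing its arm. Arms and messages may depend on the agent's earlier observations, its received messages and a shared independent random seed. The model parameters are known.

Our lower bounds allow messages of unlimited size. They therefore also hold on sparser networks and under independent packet losses.

### 3.1 Reward model

**Assumption 1.** With $\alpha=\sqrt{1-\epsilon}$ and independent $g_t\sim\mathcal{GP}(0,k)$,
$$f_0=g_0,\qquad f_t=\alpha f_{t-1}+\sqrt\epsilon\,g_t .$$

**Assumption 2.** The kernel $k$ has $k(x,x)=1$ and is either Matérn with smoothness $\nu>0$ or SE. For SE we set $\nu=\infty$.

Define
$$\kappa=\min\{\max\{\nu,1\},2\},\qquad \Lambda=\log(1/\epsilon).$$
Constants $c,C>0$ depend only on $d$ and $k$, and $\epsilon$ is assumed smaller than such a constant. We write $A\lesssim A'$ for $A\le C\Lambda^CA'$, and $A\approx A'$ when both directions hold. These relations are uniform in $N$, $\sigma$ and $t_g$.

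Diameters and Lipschitz constants refer to the distance $\rho(x,x')=\sqrt{2-2k(x,x')}\le2$. For continuous $f$, let $z_f$ be a measurably chosen maximizer, and put
$$\Delta_f(x)=f(z_f)-f(x),\qquad L_f(\eta)=\{x\in D:\Delta_f(x)\le\eta\}.$$

## 4 Paired Elimination

The policy uses rewards only through comparisons (Section 4.1). It uses them to maintain nested sets of candidate arms (Section 4.2).

### 4.1 Comparing two arms

A comparison of $x$ with $x^\circ$ occupies a *slot* of $m$ rounds. There are two modes.

- **Split mode** ($N\ge2$, $m=t_g$, $s^2=\sigma^2/N$). For one gossip period, $\lfloor N/2\rfloor$ agents play $x$ and the others play $x^\circ$. Each then broadcasts its arm, its mean reward and the time. The output is the difference of the two group means. If $t_g=1$ or $\sigma=0$, the latest raw tuple can be sent instead, as in X-KB-UCB.
- **Herd mode** ($t_g=1$ or $N=1$, $m=2$, $s^2=\sigma^2/N+\epsilon$). Everyone plays $x$ in round $t$ and $x^\circ$ in round $t+1$. The output is the difference of the two mean rewards,
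$$f_t(x)-f_t(x^\circ)+(1-\alpha)f_t(x^\circ)-\sqrt\epsilon\,g_{t+1}(x^\circ)+\text{observation noise}.$$

In both modes the output is known to all agents and is a sum of three terms:

1. an average of $f_t(x)-f_t(x^\circ)$ over some rounds of the slot;
2. a bias of magnitude at most $\epsilon\max_t|f_t(x^\circ)|$, with $t$ ranging over the slot;
3. a centered Gaussian of variance at most $5s^2/m$, independent of everything before the slot.

### 4.2 Nested candidate sets

Lemma 2 below provides a finite grid $G\subset D$, numbers $B,\ell,Q\approx1$, an $\ell$-dimensional space $\mathcal P$ of polynomials containing the constants, and partitions $\Pi_j$ of $D$ into cubes. Set
$$\eta_j=2B\,2^{-j},\qquad e_j=\frac{\eta_j}{40\ell},\qquad n_j=1+\Big\lfloor\frac{5B^2s^2}{me_j^2}\Big\rfloor,\qquad T_j=Q\ell n_j .$$
Let $J$ be the largest $j$ with $e_j\ge\epsilon B$. Then $J\le C\Lambda$ and $\epsilon\le\eta_J\lesssim\epsilon$.

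Every nonempty finite set $U$ contains at most $\ell$ *design points* $x_i$, with weights $|l_i(x)|\le1$, such that
$$P(x)=\sum_i l_i(x)P(x_i)\qquad(P\in\mathcal P,\ x\in U).\tag{1}$$
To find them, take a basis of $\mathcal P|_U$, choose points that maximize the absolute evaluation determinant, and apply Cramer's rule.

> **Algorithm 1** Paired Elimination
>
> Let $W$ be the largest power of two not exceeding $1/(\epsilon m)$. For each successive block $I$ of $W$ slots, call Refine$(0,I,G)$. If $\epsilon m>1$, play a fixed arm instead.
>
> **Refine**$(j,I,S)$:
> 1. Let $w$ be the largest number in $\{1,2,4,\dots\}$ with $w\le|I|$ and $B\sqrt{\epsilon mw}\,\operatorname{diam}(S)\le e_j$. Put $w=0$ if there is none.
> 2. If $j=J$, or $w<JT_j$, or $S$ meets more than $Q$ cubes of $\Pi_j$, play one arm of $S$ in all unused slots of $I$ and return.
> 3. Fix $x^\circ\in S$, and choose design points for the intersection of $S$ with each cube of $\Pi_j$ that it meets.
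> 4. Divide $I$ into intervals $I'$ of $w$ slots. For each in turn:
>    - Use its first $T_j$ unused slots to compare each design point $x_i$ with $x^\circ$, $n_j$ times in a row. Play $x^\circ$ in any of these slots left over. Let $Y_i$ be the mean output.
>    - On each cube put $\hat f(x)=\sum_il_i(x)Y_i$.
>    - Call Refine$(j+1,I',S')$ with $S'=\{x\in S:\hat f(x)\ge\max_S\hat f-\eta_j/4\}$.

The schedule is feasible. By induction, when a level-$j$ call starts, the used slots of $I$ form an initial segment of length at most $T_0+\dots+T_{j-1}\le jT_j$. Step 4 is reached only when $w\ge(j+1)T_j$.

**Discussion.** Drift changes a difference $f_t(x)-f_t(x')$ at a speed proportional to $\rho(x,x')$. Step 1 therefore refreshes wide candidate sets often and narrow ones rarely. Wide sets arise from near-ties between distant arms, which are unlikely.

## 5 Theoretical results

Section 5.1 defines the regrets being compared. Sections 5.2 and 5.3 give the ingredients of the upper and lower bounds, and Section 5.4 states the main theorems.

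### 5.1 Team regrets

The regret of a policy is
$$\limsup_{T\to\infty}\frac1{NT}\sum_{t<T}\sum_{a=1}^N\mathbb E\,\Delta_{f_t}(x_{a,t}).$$

**Definition 1.** $R_N$ is the infimum of the regret over all policies. $R_N^{\rm herd}$ is the infimum, at $t_g=1$, over policies with $x_{1,t}=\dots=x_{N,t}$ almost surely for every $t$.

Let $M=\mathbb E\max g_0>0$. For $t\ge1$ the arm $x_{a,t}$ is independent of $g_t$, so $\mathbb Ef_t(x_{a,t})\le\alpha M$. This recovers the order of the lower bound of Bogunovic et al. (2016):
$$\mathbb E\,\Delta_{f_t}(x_{a,t})\ge(1-\alpha)M\ge\epsilon M/2.\tag{2}$$

### 5.2 Near-optimal sets

In the lemmas, $f\sim\mathcal{GP}(0,k)$. The first two show that near-optimal sets are usually narrow and can be learned from few design points.

**Lemma 1.** *For $\eta\ge\epsilon^3$ and $\delta>0$,*
$$\Pr\big(\exists x\in L_f(\eta):\rho(x,z_f)\ge\delta\big)\lesssim\eta/\delta^\kappa .$$
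*Consequently $\mathbb E[(\operatorname{diam}L_f(\eta))^p]\lesssim\eta$ for $p\in\{\kappa,2\}$.*

**Lemma 2.** *The objects of Section 4.2 can be chosen so that, with probability at least $1-\epsilon^8$, the following hold for all $j\le J$:*

*(a) $\max_G|f|\le B$ and $\max_Df-\max_Gf\le\epsilon$;*

*(b) on the grid points of each cube of $\Pi_j$, $f$ is within $e_j$ of some element of $\mathcal P$;*

*(c) $L_f(2\eta_j)$ meets at most $Q$ cubes of $\Pi_j$.*

**Proposition 1.** *In either mode, Algorithm 1 gives every agent long-run expected regret per round*
$$\lesssim\ \epsilon m+(\epsilon s^2)^{\kappa/(4\kappa-2)} .$$

### 5.3 Drift that a herd cannot see

Call $f$ *$(b,r)$-peaked* if $\Delta_f(x)\ge b\,\rho(x,z_f)^\kappa$ whenever $\rho(x,z_f)\ge r$. For such $f$, distant queries are expensive. The sensitivity of the maximum to a tilt of slope $\lambda$ is measured by
$$\Gamma_\lambda(f)=\max_{x\in D}\{\lambda\rho(x,z_f)-\Delta_f(x)\}\ge0 .$$

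**Lemma 3.** *Let $\nu>1$. There is $b\in(0,1]$ with $b\approx1$ such that, for $r\in[\epsilon,1]$ and $0<\lambda\le br^{\kappa-1}$,*
$$\mathbb E\big[\Gamma_\lambda(f)\,\mathbf 1\{f\text{ is }(b,r)\text{-peaked}\}\big]\gtrsim\lambda^2r^{2-\kappa}.$$

To turn sensitivity into regret, we perturb the reward by a tilt that vanishes at the herd's current arm. The observations do not change, and the perturbation is a plausible outcome of the drift as long as the arm moves little. If two agents play distinct arms, the tilt between those arms cannot be hidden in this way.

**Proposition 2.** *Let $\nu>1$. There are constants $C_1\ge1$ and $r_0\in(0,1]$ with the following property. Consider $n$ agents in rounds $t_0+1,\dots,t_0+2w$, where $w\ge1$ and $\epsilon w\le1/4$. Suppose that whatever they hear from other agents in these rounds is determined by the seed and the history up to round $t_0$. Assume one of the following:*

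*(A) $\kappa=2$, $\sigma>0$ and $s^2=\sigma^2/n$;*

*(B) the $n$ agents play a common arm in each round, and $s^2=\epsilon$.*

*Put $\lambda=C_1\sqrt{\epsilon w}$, and let $r\in[\epsilon,r_0]$ satisfy*
$$4\lambda\le br^{\kappa-1},\qquad\lambda^2wr^2\le s^2,\qquad\lambda^{1+\kappa}wr\le bs^\kappa .\tag{3}$$
*Then the expected regret, averaged over these agents and rounds, is $\gtrsim\epsilon w\,r^{2-\kappa}$.*

### 5.4 Main theorems

**Theorem 1.** *Under Assumptions 1 and 2, let $k$ be SE or Matérn with $\nu\ge2$, and let $\sigma\in[0,1]$. For every $N\ge1$,*
$$R_N^{\rm herd}\approx\Big(\frac{\epsilon\sigma^2}N\Big)^{1/3}+\epsilon^{2/3}.\tag{4}$$
*For every $N\ge2$ and $t_g\ge1$,*
$$R_N\approx\Big(\frac{\epsilon\sigma^2}N\Big)^{1/3}+\min\Big\{\epsilon t_g,\ (\epsilon\sigma^2)^{1/3}+\epsilon^{2/3}\Big\}.\tag{5}$$
*The upper bounds need at most one tuple per agent per gossip round.*

**Theorem 2.** *Under Assumptions 1 and 2, let $\sigma=0$ and $t_g=1$. Then $R_N\approx\epsilon$ for every $N\ge2$, while for every $N\ge1$,*
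$$\epsilon^{2/(1+\kappa)}\ \lesssim\ R_1=R_N^{\rm herd}\ \lesssim\ \epsilon^{\kappa/(2\kappa-1)} .$$
*Thus $R_1\approx R_2$ if $\nu\le1$, and $R_1/R_2\gtrsim\epsilon^{-(\kappa-1)/(\kappa+1)}$ if $\nu>1$. The bounds on $R_1$ match except when $1<\nu<2$.*

**Baselines.** For the kernels of Theorem 1, four comparisons follow.

- *Herding.* At $t_g=1$ and $N\ge2$,
$$R_N^{\rm herd}/R_N\approx1+\min\{(N\epsilon/\sigma^2)^{1/3},\epsilon^{-1/3}\}.$$
Coordination gains at most logarithmic factors while $N\le\sigma^2/\epsilon$. Beyond that size the rate of a herd stops improving, and two distinct arms per round recover the optimal rate.
- *A faster agent.* An agent making $n$ evenly spaced queries per round faces drift $1-(1-\epsilon)^{1/n}$ per query. At $\sigma=0$ its optimal regret per query is $(\epsilon/n)^{2/3}$, up to logarithms. It must be about $\epsilon^{-1/2}$ times faster to match two simultaneous agents.
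- *Rare gossip.* At $\sigma=0$ and $N\ge2$, $R_N\approx\min\{\epsilon t_g,\epsilon^{2/3}\}$, and the latest raw tuple suffices as a message. Gossip stops improving the rate at $t_g\approx\epsilon^{-1/3}$.
- *X-KB-UCB.* With exact observations, common schedules and a common deterministic tie-breaking rule, its agents form a herd. Indeed, by induction each received tuple duplicates an exact observation that the agent already holds, so the Kriging–Believer step changes nothing. The regret is then $\gtrsim\epsilon^{2/3}$ for every $N$. This argument does not cover independently randomized implementations.

## 6 Conclusion

For smooth kernels under Markov drift, coordination is valuable because it makes comparisons simultaneous. It changes the optimal rate once the pooled noise variance $\sigma^2/N$ falls well below $\epsilon$, and two distinct arms per round are then enough.

Several questions remain. We have not determined the one-agent exponent for $1<\nu<2$. Our logarithmic factors are large and depend on $d$ and $\nu$, so Algorithm 1 establishes rates and is not offered as a practical method. The upper bounds assume known parameters and reliable synchronous gossip on a complete graph.

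## References

R. Adler and J. Taylor. *Random Fields and Geometry*. Springer, 2007.

A. Agarwal, O. Dekel, and L. Xiao. Optimal algorithms for online convex optimization with multi-point bandit feedback. *COLT*, 2010.

Anonymous. X-KB-UCB: Decentralized cross Kriging-Believer UCB for static and time-varying GP bandits. Under review.

B. Awerbuch and R. Kleinberg. Online linear optimization and adaptive routing. *J. Comput. Syst. Sci.*, 2008.

A. Bardou and P. Thiran. Asymptotic performance of time-varying Bayesian optimization. arXiv:2505.13012, 2025.

I. Barnea, O. Schlisselberg, and Y. Mansour. Collaborating in multi-armed bandits with strategic agents. arXiv:2605.13145, 2026.

V. Bogachev. *Gaussian Measures*. AMS, 1998.

I. Bogunovic, J. Scarlett, and V. Cevher. Time-varying Gaussian process bandit optimization. *AISTATS*, 2016.

S. Chatterjee. *Superconcentration and Related Topics*. Springer, 2014.

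N. de Freitas, A. Smola, and M. Zoghi. Exponential regret bounds for Gaussian process bandits with deterministic observations. *ICML*, 2012.

T. Desautels, A. Krause, and J. Burdick. Parallelizing exploration-exploitation tradeoffs in Gaussian process bandit optimization. *JMLR*, 2014.

A. Dubey and A. Pentland. Kernel methods for cooperative multi-agent contextual bandits. *ICML*, 2020.

J. Duchi, M. Jordan, M. Wainwright, and A. Wibisono. Optimal rates for zero-order convex optimization: The power of two function evaluations. *IEEE Trans. Inf. Theory*, 2015.

M. Mandl and H. Kekkonen. Sharper regret bounds for time-varying Gaussian process bandits with constant exploration. arXiv:2608.18863, 2026.

K. Mulmuley, U. Vazirani, and V. Vazirani. Matching is as easy as matrix inversion. *Combinatorica*, 1987.

J. Parker-Holder, V. Nguyen, and S. Roberts. Provably efficient online hyperparameter optimization with population-based bandits. *NeurIPS*, 2020.

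J. Scarlett. Tight regret bounds for Bayesian optimization in one dimension. *ICML*, 2018.

A. Slivkins and E. Upfal. Adapting to a changing environment: The Brownian restless bandits. *COLT*, 2008.

S. Takeno and S. Iwazaki. Improved regret analysis for parallel Gaussian process bandit optimization. arXiv:2608.16492, 2026.

A. van der Vaart and H. van Zanten. Information rates of nonparametric Gaussian process methods. *JMLR*, 2011.

S. Zerefa, Z. Ren, H. Ma, and N. Li. Distributed Thompson sampling under constrained communication. arXiv:2410.15543, 2024.

## A Appendix

Let $H$ be the reproducing kernel Hilbert space of $k$, and let $k_{\min}=\min_{D\times D}k>0$. We use four standard facts (Bogachev, 1998; Adler & Taylor, 2007; van der Vaart & van Zanten, 2011).

**(G1) Spectrum.** We have $k(x,x')=\int\cos(\omega\cdot(x-x'))\,\mu(d\omega)$. The probability measure $\mu$ is Gaussian for SE and has density comparable to $(1+|\omega|)^{-2\nu-d}$ for Matérn. Splitting $\mu$ into symmetric pieces splits $f$, in law, into independent fields. With $h=|x-x'|$,
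$$\rho(x,x')^2\le Ch^{2\min\{\nu,1\}}\log(e+1/h).$$
For Matérn, a smooth compactly supported $\psi$ has $\|\psi\|_H^2\le C\int|\hat\psi|^2(1+|\omega|)^{2\nu+d}d\omega$.

**(G2) Paths.** Some Hölder norm of $f$ has finite mean. If $\nu>1$, then $\rho$ is comparable to Euclidean distance on $D$, the paths are $C^1$, and $\mathbb E\operatorname{Lip}(f)<\infty$.

**(G3) Dudley's bound.** Suppose a centered Gaussian field on a subset of $D$ has standard deviation at most $v$, and its increments have standard deviation at most $A|x-x'|$. Then its expected sup norm is at most $Cv\sqrt{\log(e+A/v)}$.

**(G4) Cameron–Martin.** For $\psi\in H$, the law of $f+\psi$ has density $\exp(\langle\psi,f\rangle-\|\psi\|_H^2/2)$ relative to that of $f$. Here $\langle\psi,f\rangle\sim\mathcal N(0,\|\psi\|_H^2)$ is linear in $\psi$, and $\langle k(\cdot,x),f\rangle=f(x)$. Every uniform ball centered in $H$ has positive probability.

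### A.1 Proof of Lemma 1

We may assume $\eta<\delta^\kappa$ and $\delta\le2$, so $\delta\ge\epsilon^3$. Suppose $f=f^{(1)}+f^{(2)}$ with independent centered Gaussian summands, and that $f^{(1)}(x)-f^{(1)}(x')$ has standard deviation at least $\delta_1$ whenever $\rho(x,x')\ge\delta$.

Let $g$ be an independent copy of $f^{(1)}$ and put $\theta=\eta/\delta_1$. Since $f+\theta g$ has the law of $f+(\sqrt{1+\theta^2}-1)f^{(1)}$, and $\mathbb Eg(z_f)=0$,
$$\mathbb E\big[\max(f+\theta g)-f(z_f)-\theta g(z_f)\big]\le\tfrac12\theta^2\,\mathbb E\max f^{(1)}.$$
The bracket is nonnegative. If $x$ witnesses the event of the lemma, the bracket is at least $(\theta g(x)-\theta g(z_f)-\eta)_+$, whose conditional mean given $f$ is at least $c\eta$. Hence the event has probability at most
$$C\eta\,\mathbb E\max f^{(1)}/\delta_1^2.\tag{6}$$

For $\nu\ge2$, take $f^{(1)}=f$ and $\delta_1=\delta$.

For $\nu<2$, (G1) gives $r\in(0,1]$ with $r^\nu\gtrsim\delta^\kappa$ such that $\rho(x,x')\ge\delta$ implies $|x-x'|\ge r$. Let $f^{(1)}$ carry the frequencies $1/r\le|\omega|\le2/r$. By (G3), $\mathbb E\max f^{(1)}\lesssim r^\nu$. Its increments have variance at least
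$$cr^{2\nu}\int_{1\le|\omega|\le2}\big(1-\cos(\omega\cdot y)\big)\,d\omega,\qquad y=(x-x')/r.$$
The integral is continuous and positive for $|y|\ge1$ and has a positive limit at infinity. So we may take $\delta_1=cr^\nu$, and (6) is $\lesssim\eta/r^\nu\lesssim\eta/\delta^\kappa$.

Integrating the tail gives the moment bound for $p=\kappa$. The case $p=2$ follows because $\rho\le2$. □

### A.2 Proof of Lemma 2

**(a)** By (G2) and Markov's inequality, some grid with $|G|\le\epsilon^{-C}$ satisfies $\max_Df-\max_Gf\le\epsilon$ with probability at least $1-\epsilon^{10}$. Choose $B=C\sqrt\Lambda$ so that
$$\Pr\big(|\mathcal N(0,1)|>B/2\big)\le\epsilon^{12}/|G|^2.\tag{7}$$
A union bound gives $\max_G|f|\le B$.

**(b)** Let $p=\lceil3\Lambda\rceil+1$, so that $1/p!\le\epsilon^2$. Let $\mathcal P$ consist of the polynomials of degree below $p$ in each variable, so $\ell=p^d$. Let $\Pi_j$ be the dyadic partition with the largest side $h_j\le1$ such that
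$$\mu\big(|\omega|>1/(h_j\sqrt d)\big)\le(e_j/B)^2 .$$
On each cube, expand the part of $f$ with frequencies $|\omega|\le1/(h_j\sqrt d)$ to order $p-1$ about the center $x_0$. Since $|\omega\cdot(x-x_0)|\le1$, the difference between $f(x)$ and this polynomial is a centered Gaussian with variance at most $(e_j/B)^2+(1/p!)^2\le(2e_j/B)^2$. Now apply (7) over all grid points and levels.

**(c)** For SE we have $h_j\gtrsim1$, so $\Pi_j$ has $\lesssim1$ cubes in total. For Matérn we have $h_j^\nu\gtrsim\eta_j$. Let $h\le1$ be the smallest dyadic side with $2\eta_j\le c_0h^\nu/\Lambda^2$, where $c_0\le1$ is a small constant. If there is none, then $\eta_j\gtrsim1$ and again $\Pi_j$ has $\lesssim1$ cubes. Otherwise $\epsilon^{1/\nu}\le h\lesssim h_j$, so it suffices to count closed cubes of side $h$.

Divide these cubes into $2^d$ classes by the parities of their indices, and fix a class. By (G1), each cube has a smooth bump of $H$-norm at most $Ch^{-\nu}$ that equals 1 on it and 0 on the other cubes of the class.

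Let $q=\lceil20\Lambda\rceil$. For a set $\mathcal C$ of $q$ cubes in the class, let $E_{\mathcal C}$ be the set of functions whose maximum on each cube of $\mathcal C$ strictly exceeds their maximum on every other cube of the class. These sets are disjoint.

Let $\Psi$ be $3\eta_j$ times the sum of the bumps of $\mathcal C$, and put $a=\|\Psi\|_H\le Cc_0/\Lambda\le1$. If every cube of $\mathcal C$ meets $L_f(2\eta_j)$, then $f+\Psi\in E_{\mathcal C}$. Splitting according to whether the log-density in (G4) exceeds 1 gives
$$\Pr(f+\Psi\in E_{\mathcal C})\le e\Pr(f\in E_{\mathcal C})+\Pr\big(\mathcal N(a^2/2,a^2)>1\big)\le e\Pr(f\in E_{\mathcal C})+e^{-1/(8a^2)}.$$
There are at most $h^{-dq}\le e^{C\Lambda^2}$ sets $\mathcal C$. Let $K$ be the number of cubes of the class that meet $L_f(2\eta_j)$. For small $c_0$, summing over $\mathcal C$ gives $\mathbb E\binom Kq\le e+1$. Therefore $\Pr(K\ge2q)\le4\cdot2^{-q}\le4\epsilon^{13}$. A union bound over classes and levels gives (c) with $Q\lesssim1$.

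All failure probabilities sum to less than $\epsilon^8$. □

### A.3 Proof of Proposition 1

Every policy has regret at most $2M$, so assume $\epsilon m\le1$. Fix a block. It has at most $1/\epsilon$ rounds. Let $\mathcal E$ be the event that, throughout the block:

- every $f_t$ satisfies the conclusions of Lemma 2;
- the Gaussian term in each level-$j$ average $Y_i$ has magnitude at most $e_j$;
- for all rounds $t,t'$ and all $x,x'\in G$,
$$|(f_t-f_{t'})(x)-(f_t-f_{t'})(x')|\le B\sqrt{\epsilon|t-t'|}\,\rho(x,x').\tag{8}$$

There are at most $1/\epsilon$ averages. Given the past at the start of an average, its Gaussian term has standard deviation at most $e_j/B$. The Gaussian variable in (8) has variance $2(1-\alpha^{|t-t'|})\rho^2\le2\epsilon|t-t'|\rho^2$. Lemma 2 and (7) thus give $\Pr(\mathcal E^c)\le\epsilon^6$. By Cauchy–Schwarz, $\mathcal E^c$ contributes at most $C\epsilon^3$ to the expected regret of each round. We now work on $\mathcal E$.

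**Invariant.** In every call Refine$(j,I,S)$ and every round $t$ of $I$, the set $S$ contains the grid maximizers of $f_t$, and $\max_Gf_t-f_t(x)\le\eta_j$ for all $x\in S$.

This holds at level 0. Suppose it holds for a call that reaches step 4, and let $t$ be any round of $I'$. Drift, bias and noise each contribute at most $e_j$ to the error of $Y_i$. For the drift this follows from (8) and step 1, and for the bias from $\epsilon B\le e_j$. Hence
$$|Y_i-(f_t(x_i)-f_t(x^\circ))|\le3e_j.$$
By (1), which also gives $\sum_il_i=1$, and by Lemma 2(b),
$$|\hat f(x)-(f_t(x)-f_t(x^\circ))|\le3\ell e_j+(\ell+1)e_j\le\eta_j/8\qquad(x\in S).$$
So $S'$ retains the grid maximizers, and each of its arms is within $\eta_j/2$ of the grid maximum. This proves the invariant. In particular $S\subset L_{f_t}(2\eta_j)$, so the third condition in step 2 never occurs.

**Charging.** Fix a round $t$ and consider the chain of calls whose intervals contain it. Let $S_j$ and $w_j$ be the values of $S$ and $w$ at level $j$.

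Spread the cost of each measurement phase evenly over its interval $I'$. A nonterminal call then charges at most $\eta_jT_j/w_j$ to round $t$. The terminal call charges at most $\eta_j$, and for it either $j=J$ or $w_j<JT_j$. Including discretization, the charge to round $t$ is at most
$$\epsilon+\eta_J+\sum_j\eta_j\min\{1,JT_j/w_j\},$$
where the sum runs over the chain and $1/0=\infty$.

By induction, $w_j$ is the largest number in $\{1,2,4,\dots\}$ not exceeding
$$\min\Big\{W,\ \min_{i\le j}\frac{e_i^2}{B^2\epsilon m\operatorname{diam}(S_i)^2}\Big\},$$
and is 0 if this minimum is below 1. Put $\delta_i=\operatorname{diam}L_{f_t}(2\eta_i)\ge\operatorname{diam}S_i$, and define
$$\Phi_j(u)=\eta_j\Big(\min\{1,u\}+\sum_{i\le j}\min\{1,u\delta_i^2/\eta_i^2\}\Big).$$
We have $1/W\le2\epsilon m$ and $\epsilon mT_j\lesssim\epsilon m+\epsilon s^2/\eta_j^2$. The charge is therefore
$$\lesssim\epsilon+\sum_{j\le J}\big[\Phi_j(\epsilon m)+\Phi_j(\epsilon s^2/\eta_j^2)\big].$$

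**Expectation.** The last expression depends only on $f_t\sim\mathcal{GP}(0,k)$. For $p\in\{\kappa,2\}$, use $\min\{1,y\}\le y^{p/2}$, Lemma 1 and $\eta_j\le\eta_i\lesssim1$ to get
$$\mathbb E\Phi_j(u)\lesssim\min\{\eta_j,\ u^{p/2}\eta_j^{2-p}\}.$$
Taking $p=2$ gives $\mathbb E\Phi_j(\epsilon m)\lesssim\epsilon m$. Taking $p=\kappa$ gives
$$\mathbb E\Phi_j(\epsilon s^2/\eta_j^2)\lesssim\min\{\eta_j,(\epsilon s^2)^{\kappa/2}\eta_j^{2-2\kappa}\}\le(\epsilon s^2)^{\kappa/(4\kappa-2)}.$$
Summing over the $J+1\lesssim1$ levels completes the proof. □

### A.4 Proof of Lemma 3

We start from a typical peaked function and average over tilts of it. Let $\psi=-k(\cdot,0)$. It has $H$-norm 1, so it is 1-Lipschitz for $\rho$. Since $k$ has negative radial derivative, $\partial_1\psi\ge c_1>0$ on $[1/8,7/8]^d$. Write $z=z_f$ and $A=br^{\kappa-1}$, and let $\mathbf e$ be the first coordinate vector.

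**A typical event.** By (G4), applied around the function $k(\cdot,x_0)$ with $x_0$ the center of $D$, the event $z\in[1/4,3/4]^d$ has probability $p_0>0$. We intersect it with three events, each failing with probability at most $p_0/6$.

1. $|f(0)|\le C$.
2. $f$ is $(6b,r/2)$-peaked. If this fails, the event of Lemma 1 occurs with $\eta=24b\delta^\kappa$ for one of the $O(\Lambda)$ values $\delta=2^ir/2\le2$, $i\ge0$. This has probability $\lesssim b$, so a suitable $b\approx1$ works.
3. $|f(x+\tau\mathbf e)+f(x-\tau\mathbf e)-2f(x)|\le K\tau^\kappa$ for all $x\in[1/4,3/4]^d$, with $K$ and $\tau$ chosen as follows.

For any fixed $\tau\in[\epsilon^2,1/8]$, the second difference has variance at most $\int\min\{16,|\omega|^4\tau^4\}\,d\mu\lesssim\tau^{2\kappa}$. By (G3) and Markov's inequality, some $K\approx1$ independent of $\tau$ gives the required probability. We take $\tau=(c_1A/(2K))^{1/(\kappa-1)}\approx r$, enlarging $K$ if necessary so that $\tau\le1/8$.

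Call the intersection $\mathcal V$. It has probability at least $p_0/2$. On $\mathcal V$,
$$\Delta_f(z+\tau\mathbf e)\le\Delta_f(z+\tau\mathbf e)+\Delta_f(z-\tau\mathbf e)\le K\tau^\kappa.$$

**Tilts stay peaked.** Let $f^a=f+a\psi$ and $z_a=z_{f^a}$. On $\mathcal V$, if $|a|\le A$ and $\rho(x,z)\ge r/2$, then
$$f^a(z)-f^a(x)\ge6b\rho(x,z)^\kappa-A\rho(x,z)\ge4b\rho(x,z)^\kappa.$$
Thus $\rho(z_a,z)<r/2$. If $\rho(x,z_a)\ge r$, then $\rho(x,z)\ge\rho(x,z_a)/2$, and so $\Delta_{f^a}(x)\ge b\rho(x,z_a)^\kappa$. Hence $f^a$ is $(b,r)$-peaked.

**Tilts move the maximizer.** The function $F(a)=\max f^a$ is convex, with nondecreasing subgradient $F'(a)=\psi(z_a)$. Since $\psi$ is 1-Lipschitz,
$$\Gamma_\lambda(f^a)\ge F(a+\lambda)-F(a)-\lambda F'(a).$$
Integrating and using $\lambda\le A$,
$$\int_{-A}^A\Gamma_\lambda(f^a)\,da\ge\int_0^\lambda\Big(\int_A^{A+u}F'-\int_{-A}^{-A+u}F'\Big)du\ge\frac{\lambda^2}2\big(\psi(z_A)-\psi(z)\big).$$
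On $\mathcal V$, the inequalities $f^A(z_A)\ge f^A(z+\tau\mathbf e)$ and $f(z_A)\le f(z)$ give
$$\psi(z_A)-\psi(z)\ge c_1\tau-K\tau^\kappa/A=c_1\tau/2.$$

**Removing the tilt.** Let $\Phi(f)$ be the variable inside the expectation in the lemma. By (G4) and event 1, for $|a|\le A\le1$,
$$\mathbb E\Phi(f)=\mathbb E\big[\Phi(f^a)e^{af(0)-a^2/2}\big]\ge c\,\mathbb E[\Gamma_\lambda(f^a)\mathbf 1_{\mathcal V}].$$
Averaging over $a\in[-A,A]$ gives $\mathbb E\Phi(f)\ge c\lambda^2\tau/A\gtrsim\lambda^2r^{2-\kappa}$. □

### A.5 Proof of Proposition 2

Take $r_0=k_{\min}/5$. Condition throughout on the seed and the entire history up to $t_0$, including $f=f_{t_0}$. Write $z=z_f$, $\Gamma=\Gamma_{2\lambda}(f)$ and $t=t_0+i$. Let
$$\mathcal R=\frac1n\sum_a\sum_{i=1}^{2w}\Delta_{f_t}(x_{a,t}).$$
By Lemma 3, it suffices to prove
$$\mathbb E\mathcal R\ge cw\Gamma\quad\text{whenever $f$ is $(b,r)$-peaked and }\Gamma>0.\tag{9}$$

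Let $x'$ attain the maximum defining $\Gamma$, and put $\rho'=\rho(x',z)>0$. Then $\Delta_f(x')\le2\lambda\rho'$ and $\Gamma\le2\lambda\rho'$. Peakedness and the first condition in (3) force $\rho'<r$.

**Step 1: ordinary drift.** Write $f_t=\alpha^if+U_i$, where $\alpha^i\ge1/2$. The sequence $\alpha^{-i}U_i$ is a martingale, and $U_{2w}$ is a GP whose kernel is $k$ times a factor at most $2\epsilon w$. By Doob's inequality and (G2), for large $C_1$ the event
$$\mathcal L=\{\operatorname{Lip}(U_i)\le\lambda\text{ for all }i\le2w\}$$
has probability at least $3/4$.

**Step 2: the perturbation.** The functions
$$u=k(\cdot,z),\qquad v=\frac{k(\cdot,x')-k(x',z)u}{\sqrt{1-k(x',z)^2}}$$
are orthonormal in $H$. They satisfy $v(z)=0$, $|v(x)|\le\rho(x,z)$ and $v(x')\ge\rho'/\sqrt2$. Define
$$h_i=\theta_i(v-c_iu),\qquad\theta_i=12\lambda\min\{i/w,1\},\qquad c_0=0.$$
In case (A) take $c_i=0$. In case (B), with common arm $x_t$, take $c_i=v(x_t)/u(x_t)$. Then $h_i(x_t)=0$ and $|c_i|\le\rho(x_t,z)/k_{\min}$. In both cases $h_i$ is determined before $g_t$ and the noise of round $t$ are drawn.

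**Step 3: change of measure.** Put $\chi_i=(h_i-\alpha h_{i-1})/\sqrt\epsilon$ and
$$X=\sum_i\langle\chi_i,g_t\rangle-\sum_{i,a}\frac{h_i(x_{a,t})\,\xi_{a,t}}{\sigma^2},\qquad V=\sum_i\|\chi_i\|_H^2+\sum_{i,a}\frac{h_i(x_{a,t})^2}{\sigma^2}.$$
The sums over $(i,a)$ are omitted in case (B). Then $X$ is a martingale with conditionally Gaussian increments and predictable variance $V$. So $Z_\pm=e^{\pm X-V/2}$ are probability densities.

Apply (G4) one round at a time. Under $Z_+$, the variables $g_t-\chi_i$ and $\xi_{a,t}+h_i(x_{a,t})$ have the original joint law of the innovations and noises. Moreover,
$$f_t-h_i=\alpha(f_{t-1}-h_{i-1})+\sqrt\epsilon\,(g_t-\chi_i),$$
$$y_{a,t}=(f_t-h_i)(x_{a,t})+\big(\xi_{a,t}+h_i(x_{a,t})\big).$$
Under our conditioning, the arms are fixed functions of the group's earlier observations. Hence $(f_t-h_i,x_{a,t})$ has under $Z_+$ the original law of $(f_t,x_{a,t})$. The same holds for $f_t+h_i$ under $Z_-$. Therefore
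$$2\,\mathbb E\Delta_{f_t}(x_{a,t})\ge\mathbb E\Big[e^{-|X|-V/2}\big(\Delta_{f_t+h_i}+\Delta_{f_t-h_i}\big)(x_{a,t})\Big].\tag{10}$$

**Step 4: no arm suits both signs.** Let $i\ge w$. Since $|c_i|\le2/k_{\min}$ and $\rho'\le r_0$,
$$h_i(x')-h_i(z)=12\lambda\big(v(x')+c_i\rho'^2/2\big)\ge6\lambda\rho'.$$
On $\mathcal L$ we have $f_t(x')-f_t(z)\ge-3\lambda\rho'$. Also on $\mathcal L$, for every $x$,
$$2(f_t(z)-f_t(x))\ge\Delta_f(x)-2\lambda\rho(x,z)\ge-\Gamma\ge-2\lambda\rho'.$$
Bound $\max(f_t+h_i)$ below by its value at $x'$, and $\max(f_t-h_i)$ by its value at $z$. Adding the three estimates gives, on $\mathcal L$,
$$\big(\Delta_{f_t+h_i}+\Delta_{f_t-h_i}\big)(x)\ge\lambda\rho'\ge\Gamma/2\qquad\text{for all }x\in D.\tag{11}$$

**Step 5: low regret keeps $V$ bounded.** We have $|\theta_i-\alpha\theta_{i-1}|\le24\lambda/w$ and $\lambda^2=C_1^2\epsilon w$. In both cases it follows that
$$V\le C+\frac{C\lambda^2}{s^2}\cdot\frac1n\sum_{i,a}\rho(x_{a,t},z)^2 .$$
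On $\mathcal L$, an arm $x$ with $\rho(x,z)\ge r$ satisfies
$$\Delta_{f_t}(x)\ge\tfrac b2\rho(x,z)^\kappa-\lambda\rho(x,z)\ge\tfrac b4\rho(x,z)^\kappa .$$
Since either $\kappa=2$, or the arms are common and $2/\kappa\ge1$, we obtain on $\mathcal L$
$$\frac1n\sum_{i,a}\rho(x_{a,t},z)^2\le2wr^2+(4\mathcal R/b)^{2/\kappa}.$$
By the second condition in (3), $V$ is at most a constant $C_2$ on $\mathcal L\cap\{\mathcal R\le b(s/\lambda)^\kappa\}$.

**Step 6: conclusion.** Suppose first that $\Pr(\mathcal R>b(s/\lambda)^\kappa)\ge1/4$. The third condition in (3) then gives $\mathbb E\mathcal R\ge w\lambda r/4\ge w\Gamma/8$.

Otherwise $\mathcal L\cap\{V\le C_2\}$ has probability at least $1/2$. Stop the martingale just before its predictable variance would exceed $C_2$. Chebyshev's inequality gives
$$\Pr\big(|X|>2\sqrt{C_2},\ V\le C_2\big)\le1/4.$$
So with probability at least $1/4$, the event $\mathcal L$ holds and $e^{-|X|-V/2}\ge c$. By (10) and (11), every agent has expected regret at least $c\Gamma$ in every round with $i\ge w$. This proves (9). □

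### A.6 Proofs of Theorems 1 and 2

**Upper bounds.** Proposition 1 in herd mode gives the upper bound in (4) and the upper bound on $R_1$ in Theorem 2. In split mode with $\sigma=0$ and $t_g=1$, it gives $R_N\lesssim\epsilon$ for every kernel of Assumption 2.

For (5), the team uses the better of two policies. Split mode has regret $\lesssim\epsilon t_g+(\epsilon\sigma^2/N)^{1/3}$. If each agent instead runs herd mode alone, the regret is $\lesssim(\epsilon\sigma^2)^{1/3}+\epsilon^{2/3}$.

**Lower bounds for $\kappa=2$.** Take $r=4\lambda/b$. Then (3) holds for every integer $w$ with
$$1\le w\le w_*:=\Big(\frac{b^2s^2}{16C_1^4\epsilon^2}\Big)^{1/3}.$$
Since $s\le1$, we have $\epsilon w\le\epsilon^{1/3}$, so the other requirements of Proposition 2 hold for small $\epsilon$. The average regret in a window is therefore $\gtrsim\epsilon w$, and $\epsilon w_*\approx(\epsilon s^2)^{1/3}$. Whenever a choice of $w$ below equals zero, the claimed bound follows from (2) instead.

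Tile time with windows having $w=\lfloor w_*\rfloor$, and take the whole team as the group. Case (A) gives regret $\gtrsim(\epsilon\sigma^2/N)^{1/3}$ for every policy. Case (B) gives regret $\gtrsim\epsilon^{2/3}$ for every herd. This proves (4).

Next take a single agent as the group, with $s^2=\max\{\sigma^2,\epsilon\}$. Case (A) applies if $\sigma^2\ge\epsilon$, and case (B) applies otherwise. Put $w=\lfloor\min\{w_*,t_g/2\}\rfloor$. Disjoint windows of $2w$ rounds lying inside a gossip period cover at least half of it. In each such window the agent hears nothing that was not determined before the window began. Its long-run regret is thus $\gtrsim\min\{\epsilon t_g,(\epsilon s^2)^{1/3}\}$. Together with the team bound, this proves (5).

**Lower bound for $1<\kappa<2$.** Use case (B) with
$$r=\epsilon^{1/(1+\kappa)},\qquad w=\Big\lfloor\frac{b^2}{16C_1^2\,r}\Big\rfloor\approx\frac1r.$$
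Then $wr\le1$ and $\lambda\le br^{\kappa/2}/4$. The three conditions in (3) follow, respectively, from $\kappa/2\ge\kappa-1$, from $r^{1+\kappa}=\epsilon$, and from $r^{\kappa(1+\kappa)/2}=\epsilon^{\kappa/2}$. The other requirements hold for small $\epsilon$. Tiling time with these windows gives regret
$$\gtrsim\epsilon r^{1-\kappa}=\epsilon^{2/(1+\kappa)}.$$

**Remaining cases.** Inequality (2) gives the lower bound for $\kappa=1$, and it gives $R_N\gtrsim\epsilon$ for all kernels. Finally, at $\sigma=0$ all members of a herd observe the same value, so one agent can simulate the herd and conversely. Hence $R_N^{\rm herd}=R_1$. □
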